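# What Checkpoint Update Probabilities Can Buy: Tight Bounds for Variance Reduction with Prescribed Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-loop variance reduction methods sample components uniformly and compute a full gradient in iteration $t$ with a prescribed probability $p_t$. We determine what such a schedule permits on normalized smooth convex sums of $n$ components in arbitrary dimension, without restricting the estimator, the momentum or the memory. For mini-batch size one, a fixed horizon $T\le n$ and any $1=p_1\ge\dots\ge p_T$, the minimax expected error is within absolute constants of
$$\max_{1\le\tau\le T}\frac{\prod_{\tau<t\le T}(1-p_t)}{H_\tau(H_\tau+\sqrt T)},\qquad H_\tau=\sum_{t\le\tau}\sqrt{p_t}.$$
For mini-batch size one and $T^{1-\alpha}\le n$, we show that each rate $T^{-(1+\alpha)}$ of Liu, Guo and Han is optimal for its probabilities. We also bound the total cost. Suppose the mini-batch size is at most $n/2$ and $p_t\le 1/2$ after a bounded number of iterations. Then expected accuracy $\epsilon\le1/n$ at a fixed horizon costs $\Omega(n\log n+\sqrt{n/\epsilon})$ component gradients. Their additive logarithm is therefore unavoidable in this class, although nested methods attain $\mathcal O(n\log\log n+\sqrt{n/\epsilon})$.

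**Keywords:** finite-sum optimization, single-loop methods, variance reduction, lower bounds

**Mathematics Subject Classification:** 90C15, 90C25, 90C60, 68Q25

## 1 Introduction

This article concerns the composite convex problem
$$\min_{x\in\mathbb R^d}F(x):=f(x)+l(x),\qquad f(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
in which each $f_i$ is smooth and convex, and $l$ is convex with an inexpensive proximal operator.

Variance reduction (VR) methods in the style of SVRG [2] correct sampled gradients with a full gradient taken at a checkpoint. Nested methods renew the checkpoint at fixed times. Building on Katyusha [3], Varag [4] reaches accuracy $\epsilon$ with $\mathcal O(n\log n+\sqrt{n/\epsilon})$ component gradients. VRADA [5] and RECAPP [6] lower the first term to $n\log\log n$. Woodworth and Srebro [7] proved the general lower bound $\Omega(n+\sqrt{n/\epsilon})$.

Single-loop methods let a coin decide when the checkpoint is renewed. Its probability is constant in [8, 9] and decays like $1/t$ in [10]. Liu, Guo and Han [1] tie the probability to the momentum. With one sample per iteration, they obtain the rate $T^{-(1+\alpha)}$ from probabilities of order $t^{\alpha-1}$, for each $\alpha\in[0,1]$. With mini-batches, they obtain the complexity $\widetilde{\mathcal O}(n+\sqrt{n/\epsilon})$.

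These results leave two questions. Could another estimator or another momentum rule get more from the same probabilities? Could other probabilities remove the logarithm?

The lower bounds known to us do not depend on a schedule of probabilities. The bound of [7] counts only the total number of calls. Closer in spirit are [12, 13], which prove an $\Omega(n\log(1/\epsilon))$ bound for strongly convex problems under independent sampling and a span assumption. Hannah et al. [13] also show that full gradients escape that bound. Mahdavi and Jin [14] obtain the rate $1/T$ from $\mathcal O(\log T)$ full gradients at fixed times. The recent finite-sum bounds of [16] concern nonconvex and Polyak–Łojasiewicz problems.

Our contributions are the following. They concern expected error at a fixed horizon, with probabilities chosen before the run.

- For mini-batch size one, $T\le n$ and every non-increasing schedule, we determine the minimax error up to absolute constants (Theorem 1). The upper bound holds for all $n$.
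- For mini-batch size one, the trade-off of [1] is optimal whenever $T^{1-\alpha}\le n$. For $p_t=a/t$ and $T\le n$, the minimax error has order $T^{-\min\{1,a+1/2\}}$, so the rate $1/T$ is possible exactly when $a\ge1/2$ (Corollary 1).
- For mini-batch size $b\le n/2$ and probabilities at most $1/2$ after a bounded number of iterations, the optimal complexity has order $n+n\ln_+(1/(\epsilon\sqrt n))+\sqrt{n/\epsilon}$. If $b/n$ and all probabilities after the first are at most $1/\ln n$, the optimal cost of accuracy $1/n$ is $\frac12n\ln n+\mathcal O(n)$ (Corollary 2).

Section 2 fixes the model. Section 3 describes the hard instances and the matching method. Section 4 states and discusses the results, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Notations and Assumptions

We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $\ln_+s=(\ln s)_+$. The norm is Euclidean, and $n\ge2$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ and $\asymp$ hide such constants.

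The initial point is $0$. The class $\mathcal F_n$ consists of the problems (1) that satisfy the following assumptions.

**A1** $F$ has a minimizer $x^*$ with $\|x^*\|\le1$.

**A2** Each $f_i$ is convex and has a $1$-Lipschitz gradient.

**A3** The function $l$ is known, proper, convex and lower semicontinuous.

**A4** The gap $D(x):=F(x)-F(x^*)$ satisfies $D(0)\le1$.

All our hard instances have $l\equiv0$, in which case A4 is automatic. For smoothness $L$ and radius $R$, errors are multiplied by $LR^2$. One incremental first-order oracle (IFO) call returns $(f_i(x),\nabla f_i(x))$.

A *schedule* is a vector $p\in[0,1]^T$ with $p_1=1$. A *$(b,p)$-method* runs $T$ iterations, each with up to two *rounds*.

1. A coin $\omega_t$ equals $1$ with probability $p_t$. In that case, called a *refresh*, the method chooses a point and calls the IFO there for all $n$ components.
2. A uniformly random set $J_t\subset[n]$ of size $b$ is drawn. The method chooses one or two points for each $i\in J_t$, all simultaneously, and calls the IFO for $f_i$ at those points.

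The coins and sets are independent, and the method may see them in advance. Its queries and its output $\hat x$ are arbitrary measurable functions of its information and internal randomness. Algorithm 1 of [1] is such a method, with its $p_t$ being our $p_{t+1}$.

The minimax error is
$$\mathcal E_n(b,p)=\sup_d\ \inf_{(b,p)\text{-methods}}\ \sup_{F\in\mathcal F_n\text{ on }\mathbb R^d}\mathbb E\,D(\hat x).$$
Raising the probabilities cannot increase $\mathcal E_n$, since a method can ignore refreshes at random. The expected number of IFO calls lies between $\bar C:=bT+n\sum_tp_t$ and $\bar C+bT$. Finally, set
$$H_\tau=\sum_{t=1}^\tau\sqrt{p_t},\qquad \Pi_{\tau,t}=\prod_{v=\tau+1}^t(1-p_v),\qquad \mathcal R(p)=\max_{\tau\in[T]}\frac{\Pi_{\tau,T}}{H_\tau(H_\tau+\sqrt T)}.$$

## 3 The Hard Instances and the Matching Method

### 3.1 Broom instances

The coordinates of a broom are a *handle* $x_0,\dots,x_N$ and *bristles* $x'_1,\dots,x'_M$ attached to $x_N$. The handle absorbs the early refreshes. The bristles keep the error large if no refresh comes later.

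Take $N\ge1$ and $s_1,\dots,s_N,s\in[n]$. Let $M=\lfloor n/s\rfloor$, and choose disjoint sets $I_1,\dots,I_M\subset[n]$ of size $s$. Put
$$r_k=\sqrt{n/s_k},\qquad K=\sum_{k=1}^Nr_k,\qquad S=K+\sqrt M,\qquad r_0=0,\qquad r_{N+1}=K.$$
In the scaled variables $y_k=x_k/\sqrt{r_k+r_{k+1}}$ and $y'_j=x'_j\sqrt{MK}/S$, define
$$q_i=-y_0+\sum_{k\in[N]:\,i\le s_k}\frac{r_k}2(y_{k-1}-y_k)^2+\frac{n}{2sMK}\sum_{j:\,i\in I_j}(y_N-y'_j)^2+\frac{S}{2MK^2}\sum_{j=1}^M(y'_j)^2.\tag{2}$$

Initially only $x_0$ is *discovered*. A round that calls the components in a set $I$ discovers

- $x_k$, if $x_{k-1}$ was discovered before the round and $I$ meets $[s_k]$;
- $x'_j$, if $x_N$ was discovered before the round and $I$ meets $I_j$.

This process depends only on the coins and the mini-batches.

**Lemma 1.** *If $\pi$ is the expected fraction of bristles that are never discovered, then*
$$\mathcal E_n(b,p)\ge\frac{c\,\pi}{K(K+\sqrt{n/s})}.$$

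Chains whose links appear at random come from [15]. To cover arbitrary methods, we use the random rotations and insensitive differences of [7], with a radial device in the spirit of [18] for unbounded queries. The new features are the bristles and the tuning of the links to the schedule.

### 3.2 The matching method

Let $b=1$ and $J_t=\{i_t\}$. For $\lambda>0$, write $l_\lambda=l+\frac\lambda2\|\cdot\|^2$ and $e_\lambda=f+l_\lambda-\min(f+l_\lambda)$. The following subroutine is the three-point iteration of [1, 3] with different weights.

> **Algorithm 1.** The input is a point $w$, a number $\lambda\in(0,1]$, and consecutive iterations cut into *pieces* that each begin with a refresh.
>
> Set $z=w$ and $V=1$. For each piece, of length $m$, do the following.
>
> 1. Compute $\nabla f(w)$, and set $B=V/m$, $Y=0$, $y=w$.
> 2. In each iteration $t$ of the piece, compute
> $$\gamma=\sqrt{\lambda VB/2},\qquad A=Y+B+\gamma,\qquad x=(\gamma z+Bw+Yy)/A,$$
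> $$g=\nabla f_{i_t}(x)-\nabla f_{i_t}(w)+\nabla f(w),$$
> $$z^+=\arg\min_v\Big\{\gamma\langle g,v\rangle+\gamma l_\lambda(v)+\tfrac{\lambda V}2\|v-z\|^2\Big\},\qquad y^+=x+\tfrac\gamma A(z^+-z),$$
> and replace $(y,z,Y,V)$ by $(y^+,z^+,A,V+\gamma)$.
> 3. Set $w=y$.
>
> Return $w$.

**Lemma 2.** *Fix the pieces, and let $\Sigma$ be the sum of the square roots of their lengths. Then Algorithm 1 satisfies*
$$\mathbb E\,e_\lambda(w_{\rm out})\le \frac{32}{\lambda\Sigma^2}\,e_\lambda(w_{\rm in}).$$

The full method decreases $\lambda$ in stages, as in [17]. A long piece allows a large decrease, as in the warm starts of [5, 6].

Let $\Gamma\ge2$ be the absolute constant chosen in Appendix D, and set $\lambda_j=\Gamma^{-2j}$. For a non-increasing schedule, put
$$T'=\max\{t:p_t(T+1-t)\ge1/2\},\qquad\Delta=T+1-T'.$$
For a refresh iteration $\sigma$, cut $\{\sigma,\dots,t\}$ just before each refresh. Let $\Sigma(\sigma,t)$ be the sum of the square roots of the lengths of the resulting pieces.

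> **Algorithm 2.** Draw all coins. Start a stage with level $j=0$, time $\sigma=1$ and point $w=0$. A stage proceeds as follows.
>
> 1. Put $h=\Gamma^j$ and $\theta=16\Gamma^2h$. Let $\rho$ be the first $t\in[\sigma,T']$ with $\Sigma(\sigma,t)\ge\theta$, or $T'$ if there is none.
> 2. If $(\rho,T']$ contains a refresh, let $\sigma'$ be the first one. Let $j'$ be the largest integer with $16\Gamma^{2j'}\le h\,\Sigma(\sigma,\sigma'-1)$, so that $j'>j$. Update $w$ by Algorithm 1 with $\lambda_{j'}$ on the iterations $\sigma,\dots,\sigma'-1$. Start the next stage with $(j',\sigma')$.
> 3. Otherwise this stage is the last. Put $\bar m=T/2$ if $\sigma\le T/2$, and $\bar m=\Delta/2$ if not. Let $j^*$ be the largest integer above $j$ with $16\Gamma^{2j^*}\le h\sqrt{\bar m}$, or $j^*=j$ if there is none. If $j^*>j$, update $w$ by Algorithm 1 with $\lambda_{j^*}$, treating $\sigma,\dots,T$ as one piece. Output $w$.

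Unlike the method of [1], Algorithm 2 uses the horizon, and its momentum depends on the realized coins.

## 4 Main Results and Related Discussions

**Theorem 1.** *Let $b=1$ and $1=p_1\ge\dots\ge p_T\ge0$.*

*(a) For every $n$ and every problem in $\mathcal F_n$, Algorithm 2 satisfies $\mathbb E D(\hat x)\le C\mathcal R(p)$.*

*(b) If $T\le n$, then $\mathcal E_n(1,p)\ge c\mathcal R(p)$. Hence $\mathcal E_n(1,p)\asymp\mathcal R(p)$.*

*(c) If $p_T\ge\max\{1/n,1/T\}$, then $\mathcal E_n(1,p)\ge c/H_T^2$, also when $T>n$.*

In the formula for $\mathcal R$, the quantity $H_\tau^{-2}$ plays the role of the error at time $\tau$. With probability $\Pi_{\tau,T}$ no further refresh occurs, and the remaining samples can then lower the error only to order $1/(H_\tau(H_\tau+\sqrt T))$. The theorem says that the worst single scenario of this kind determines the minimax error. Different values of $\tau$ do not accumulate.

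**Corollary 1.** *Let $b=1$, and let the formulas for $p_t$ apply to $t\ge2$. The constants may depend on $a$.*

*(i) If $p_t=q\ge1/T$ and $T\le n$, then $\mathcal E_n\asymp(1-q)^{T-1}/\sqrt T+1/(qT^2)$.*

*(ii) If $p_t=\min\{1,a/t\}$ with $a>0$, and $T\le n$, then $\mathcal E_n\asymp T^{-\min\{1,a+1/2\}}$.*

*(iii) If $p_t=\min\{1,at^{\alpha-1}\}$ with $a\ge1$ and $\alpha\in[0,1]$, and $T^{1-\alpha}\le n$, then $\mathcal E_n\asymp T^{-(1+\alpha)}$.*

*Proof.* (i) Here $H_\tau$ is affine in $\tau$. For $q<1$ the expression in $\mathcal R$ is therefore log-convex in $\tau$, and for $q=1$ only $\tau=T$ contributes. In both cases the maximum is at an endpoint. Moreover, $\sqrt T\le T\sqrt q\le H_T\le2T\sqrt q$.

(ii) Use $H_\tau\asymp\sqrt\tau$ and $\Pi_{\tau,T}\lesssim(\tau/T)^a$. For $T>a+1$, the choices $\tau=\lceil a\rceil$ and $\tau=T$ give the matching lower bounds. Smaller $T$ only affect the constants.

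(iii) We have $H_\tau^2\asymp\tau^{1+\alpha}$. Since $t^{\alpha-1}\ge(1+\alpha)/t$ for $t\ge3$, also $\Pi_{\tau,T}\lesssim(\tau/T)^{1+\alpha}$. Apply parts (a) and (c) of Theorem 1. ∎

For $b=1$, the probabilities of [1] are $\mathcal O(t^{\alpha-1})$ by [1, Theorem 2]. By (iii), no method using them improves the order $T^{-(1+\alpha)}$ while $T^{1-\alpha}\le n$. The price of acceleration observed in [1] is thus a property of the oracle model. At $\alpha=0$, the method of [1] has $p_t\sim3/t$. By (ii), the coefficient can be lowered to $1/2$, and no further, if the rate $1/T$ is to hold uniformly in $n$.

The next bound allows any mini-batch size and any schedule, monotone or not.

**Theorem 2.** *For every $b\in[n]$, every schedule $p$ and every $\tau\in[T]$,*
$$\mathcal E_n(b,p)\ge c\max\left\{\frac{(1-b/n)^{T-\tau}\,\Pi_{\tau,T}}{\tau(\tau+\sqrt n)},\ \frac n{\bar C^2}\right\}.$$

**Corollary 2.** *Let $0<\epsilon\le1$.*

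*(a) Let $\bar p<1$ and $\tau\in[T]$. Suppose $b\le\bar pn$ and $p_t\le\bar p$ for all $t>\tau$. If $\mathcal E_n(b,p)\le\epsilon$, then*
$$\bar C\ge\max\left\{n,\ c\sqrt{n/\epsilon},\ (1-\bar p)\,n\Big(\ln\frac1{\epsilon\sqrt n}-2\ln\tau-C\Big)\right\}.$$

*(b) There are a horizon $T$ and a constant probability $q=\mathcal O(\log n/n)$ for which Algorithm 2 has expected error at most $\epsilon$ on $\mathcal F_n$ and expected IFO cost*
$$n\ln_+\frac1{\epsilon\sqrt n}+\mathcal O\big(n+\sqrt{n/\epsilon}\big).$$

*Proof.* (a) For $0\le s\le\bar p$ we have $1-s\ge e^{-s/(1-\bar p)}$. Theorem 2 therefore gives
$$\epsilon\gtrsim \frac{e^{-\bar C/((1-\bar p)n)}}{\tau^2\sqrt n}\qquad\text{and}\qquad\epsilon\gtrsim \frac n{\bar C^2}.$$
Also $\bar C\ge n$, because $p_1=1$.

(b) Let $\mu=\ln_+(1/(\epsilon\sqrt n))$. For a large constant $C_0$, take $T=1+\lceil C_0(n+\sqrt{n/\epsilon})\rceil$ and $q=1/n+\mu/(T-1)$. Since $\mu\le\frac12\ln n+2/\sqrt{n\epsilon}$, we have $q\le1$ and $q=\mathcal O(\log n/n)$. As in Corollary 1(i),
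$$\mathcal R(p)\le e^{-\mu}/\sqrt T+n/T^2\le(C_0^{-1/2}+C_0^{-2})\epsilon .$$
Theorem 1(a) gives the accuracy. The cost is at most $2T+n+nq(T-1)=n\mu+\mathcal O(T)$. ∎

Taking $\tau=1$, $\bar p=1/\ln n$ and $\epsilon=1/n$, with $n$ large, gives the optimal cost $\frac12n\ln n+\mathcal O(n)$ stated in the introduction. We add three comments.

First, the estimates in [1, Appendix D] bound the probabilities of that method by $1/(3b)+4/t$ for $t\ge18$, for every $\alpha$. Part (a) thus applies with $\tau=24$ and $\bar p=1/2$ whenever $b\le n/2$. For $\alpha=1$ and $b=\lceil\sqrt n\rceil$, summing the same estimate over $\mathcal O(\epsilon^{-1/2})$ iterations gives the cost $\mathcal O(n\log n+\sqrt{n/\epsilon})$. For $\epsilon\le1/n$, that method is therefore optimal in its class up to a constant factor.

Second, the order in Corollary 2 is the one announced for SIFAR [11], whose proof is disputed in [1]. SIFAR changes its probabilities after observing a coin, so it lies outside our model, and we take no position on its analysis. The corollary shows that the announced order is both attainable and necessary for prescribed probabilities bounded away from one.

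Third, the term $n\log n$ arises from the event that no late refresh occurs. It relies on measuring expected error at a fixed horizon. It does not apply to methods that force late refreshes or wait for them. In particular, at $\epsilon=1/n$, VRADA [5] is faster by a factor $\Omega(\log n/\log\log n)$ than every method covered by part (a) with fixed $\tau$ and $\bar p$.

## 5 Conclusion

For one sample per iteration, the best rate that a non-increasing schedule allows uniformly in $n$ is given by $\mathcal R(p)$. It depends on the partial sums of $\sqrt{p_t}$ and on the probability of a final stretch without a refresh. The same hard instances show that the trade-off of [1] is tight in the range $T^{1-\alpha}\le n$. They also show that prescribed coins bounded away from one make an $n\log n$ term unavoidable at accuracy $1/n$. A constant-factor formula for non-monotone schedules, or for all $T>n$, is not obtained here.

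## Appendix A: Proof of Lemma 1

**The quadratic problem.** The average of (2) is
$$q=-y_0+\sum_{k=1}^N\frac{(y_{k-1}-y_k)^2}{2r_k}+\frac1M\sum_{j=1}^M\left[\frac{(y_N-y'_j)^2}{2K}+\frac{S(y'_j)^2}{2K^2}\right].$$
Its gradient vanishes at the point $x^q$ given by $y'_j=K^2/S$, $y_N=K^2/S+K$ and $y_{k-1}=y_k+r_k$. There $0\le y_k\le3K$, so
$$\|x^q\|^2\le3K\cdot9K^2+K^3=28K^3.$$
Each $q_i$ is convex. It is $5$-smooth, by $(u-v)^2\le2u^2+2v^2$ together with $n\le2sM$, $K\ge1$ and $M\le S^2$.

If a fraction $\pi'$ of the bristles of $x$ vanish, then expanding $q$ around $x^q$ and keeping only the last terms gives $q(x)-q(x^q)\ge\pi'K^2/(2S)$.

Replace $q_i(x)$ by $q_i(\sqrt{28K^3}\,x)/(140K^3)$. Now each $q_i$ is $1$-smooth, $\|x^q\|\le1$, and the gap above is at least $\pi'/(280KS)$. Write
$$q_i(x)=-\eta x_0+\tfrac12\sum_{e\in E_i}\langle a_e,x\rangle^2,$$
with one vector $a_e$ for each square in (2). Each $a_e$ has norm at most $1$ and at most two nonzero entries. Also $\eta=\|\nabla q(0)\|\le1$.

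**The embedded problem.** Let $d_0=N+1+M$, let $Q:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry, and let $\delta>0$. Define
$$\varphi_i(x)=\tfrac12\sum_{e\in E_i}\big(|\langle a_e,Q^\top x\rangle|-\delta\big)_+^2,$$
$$f_i(x)=-\eta(Q^\top x)_0+\chi(x)\varphi_i(x)+18(\|x\|-1)_+^2 .$$
Here $\chi=1$ for $\|x\|\le2$ and $\chi=0$ for $\|x\|\ge4$. In between, $\chi=1-3u^2+2u^3$ with $u=\|x\|/2-1$.

The function $\varphi_i$ is convex and $1$-smooth. On $2\le\|x\|\le4$ we have $\varphi_i\le8$, $\|\nabla\varphi_i\|\le4$, $\|\nabla\chi\|\le3/4$ and $\|\nabla^2\chi\|\le3/2$. On this annulus, $\nabla^2(\chi\varphi_i)$ therefore differs from $\chi\nabla^2\varphi_i$ by at most $18$ in norm, while the last term of $f_i$ has Hessian at least $18I$.

Thus $\nabla f_i$ is locally Lipschitz and $0\preceq\nabla^2f_i\preceq55I$ almost everywhere. So $f_i$ is convex and $55$-smooth. Since $f(0)=0$ and $f\ge16$ for $\|x\|\ge2$, a minimizer lies in the ball of radius $2$. The functions $f_i(2x)/220$ therefore define a problem in $\mathcal F_n$.

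**Undiscovered coordinates stay hidden.** Fix the coins, the mini-batches and the internal randomness. Consider a modified run in which each round is answered after deleting the terms of $\varphi_i$ whose support contains no previously discovered coordinate. By induction, every query of this run, and its output, depends only on the columns of $Q$ discovered earlier.

Given those columns, any other column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Chebyshev's inequality, its inner product with a query of norm at most $4$ exceeds $\delta/2$ in absolute value with probability at most $64/(\delta^2(d-d_0))$. There are at most $3nT+1$ points and $d_0$ columns. Hence, with probability tending to one as $d\to\infty$, uniformly over methods, no such inner product exceeds $\delta/2$.

On this event the deleted terms vanish near every query of norm at most $4$, and $\chi$ vanishes near the other queries. The modified run then coincides with the true run.

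**The error.** If $\|\hat x\|>2$, the gap is at least $16$. Otherwise the undiscovered coordinates of $Q^\top\hat x$ are at most $\delta/2$ in absolute value, and $f(\hat x)\ge q(Q^\top\hat x)-o(1)$ as $\delta\to0$, uniformly in $d$. Also $\min f\le f(Qx^q)\le q(x^q)$.

In both cases the gap is at least $\pi'/(280KS)-o(1)$, where $\pi'$ is the undiscovered fraction of the bristles. Take expectations, let $d\to\infty$, and then let $\delta\to0$. The supremum over problems is at least the average over $Q$, which proves the lemma. ∎

## Appendix B: Proofs of Theorem 1(b), Theorem 1(c) and Theorem 2

### B.1 Theorem 1(b) and (c)

We first choose $\tau$ with $p_\tau^{-1/2}\le H_\tau$. In case (c), take $\tau=T$ and note that $p_T^{-1/2}\le\sqrt T\le H_T$. In case (b), take the smallest maximizer in $\mathcal R(p)$. The claim is clear if $\tau=1$. Otherwise, comparison with $\tau-1$ gives
$$1-p_\tau<H_{\tau-1}/H_\tau=1-\sqrt{p_\tau}/H_\tau,$$
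which implies the claim.

Let $P_t=\sum_{v\le t}p_v$. For real $u>0$, let $t(u)$ be the first $t\le\tau$ with $6P_t\ge u$, or $\tau$ if there is none. Use the broom with
$$N=\lceil6P_\tau\rceil+3,\qquad s_k=\lceil np_{t(k)}\rceil,\qquad s=\max\{1,\lfloor n/T\rfloor\}.$$
Then $n/s\le2T$. Since $p_{t(u)}^{-1/2}$ is non-decreasing in $u$,
$$K\le\int_0^{N+1}p_{t(u)}^{-1/2}\,du\le6H_\tau+5p_\tau^{-1/2}\le11H_\tau .$$

Let $X_t$ be the largest handle index discovered after iteration $t$, and put $Z_t=\omega_t+\mathbf 1\{i_t\le\lceil np_t\rceil\}$. For $t\le\tau$, each $k>6P_{t-1}$ has $t(k)\ge t$, hence $s_k\le\lceil np_t\rceil$. Therefore $X_t\le\max\{X_{t-1},6P_{t-1}\}+Z_t$. This is Lindley's recursion, and it gives
$$X_\tau-6P_\tau\le\max_{0\le u<\tau}\sum_{t=u+1}^\tau(Z_t-6p_t).$$

In both cases $\lceil np_t\rceil/n\le2p_t+1/T$, so $\mathbb Ee^{Z_t}\le e^{6p_t+2/T}$. The $Z_t$ are independent. Hence $\exp\sum_{t=u+1}^\tau(Z_t-6p_t-2/T)$ is a nonnegative supermartingale as $u$ decreases from $\tau$. By Ville's maximal inequality, $X_\tau<6P_\tau+3\le N$ with probability at least $1-1/e$.

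Independently, with probability $\Pi_{\tau,T}(1-s/n)^{T-\tau}$, the iterations after $\tau$ contain no refresh and no sample from a given $I_j$. The second factor equals $1$ in case (c). In case (b) it is at least $(1-1/T)^{T-1}\ge1/e$. Thus $\pi\gtrsim\Pi_{\tau,T}$, and Lemma 1 proves both statements. ∎

### B.2 Theorem 2

For the first term, take $N=2\tau+1$, $s_k=n$ and $s=1$, so that $K\le3\tau$. A round advances along the handle by at most one coordinate, so $x_N$ is undiscovered after iteration $\tau$. Hence $\pi\ge\Pi_{\tau,T}(1-b/n)^{T-\tau}$.

For the second term, take $s_k=s=1$ and $N=\lceil2\bar C/n\rceil$, so that $\sqrt n\le K\le3\bar C/\sqrt n$. Only rounds containing component $1$ advance along the handle, and their expected number is $\bar C/n$. Markov's inequality gives $\pi\ge1/2$.

Lemma 1 yields both bounds. ∎

## Appendix C: Proof of Lemma 2

The one-step argument follows [1, 3]. Let $u$ minimize $f+l_\lambda$. Smoothness, Young's inequality and $\gamma^2(1/A+1/B)\le\lambda V$ give
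$$Af(y^+)\le Af(x)+\gamma\langle g,z^+-z\rangle+\tfrac B2\|g-\nabla f(x)\|^2+\tfrac{\lambda V}2\|z^+-z\|^2.$$
The problem defining $z^+$ is $\lambda(V+\gamma)$-strongly convex, so
$$\gamma\langle g,z^+-u\rangle+\gamma l_\lambda(z^+)+\tfrac{\lambda V}2\|z^+-z\|^2+\tfrac{\lambda(V+\gamma)}2\|z^+-u\|^2\le\gamma l_\lambda(u)+\tfrac{\lambda V}2\|z-u\|^2 .$$
The estimator $g$ is unbiased. By the standard inequality for smooth convex functions [19, Theorem 2.1.5], applied to each $f_i$,
$$\mathbb E\|g-\nabla f(x)\|^2\le2\big(f(w)-f(x)-\langle\nabla f(x),w-x\rangle\big).$$

Add the first two inequalities and average over $i_t$. Using $\gamma(z-x)+B(w-x)+Y(y-x)=0$, the terms involving $f$ on the right are at most
$$Bf(w)+(Y+\gamma)f(x)+\langle\nabla f(x),\gamma(u-x)+Y(y-x)\rangle\le Bf(w)+Yf(y)+\gamma f(u).$$
Since $Ay^+=\gamma z^++Bw+Yy$, convexity of $l_\lambda$ then yields
$$\mathbb E\Big[Ae_\lambda(y^+)+\tfrac{\lambda(V+\gamma)}2\|z^+-u\|^2\Big]\le Ye_\lambda(y)+Be_\lambda(w)+\tfrac{\lambda V}2\|z-u\|^2 .$$

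At the start of a piece, $Y=0$ and $mB=V$. At its end, $Y=V$. Hence the expectation of $V\big(e_\lambda(w)+\frac\lambda2\|z-u\|^2\big)$ does not increase from piece to piece. By strong convexity, its initial value is at most $2e_\lambda(w_{\rm in})$.

Finally $\gamma\le V$, so
$$\sqrt{V+\gamma}-\sqrt V\ge\frac{\gamma}{(1+\sqrt2)\sqrt V}\ge\frac{\sqrt{\lambda B}}4 .$$
Since $B\ge1/m$, a piece of length $m$ raises $\sqrt V$ by at least $\sqrt{\lambda m}/4$. The final value of $V$ is therefore at least $\lambda\Sigma^2/16$. ∎

## Appendix D: Proof of Theorem 1(a)

The definition of $T'$ and the monotonicity of $p$ give
$$p_t\ge\frac1{2\Delta}\quad(t\le T'),\qquad\Pi_{T',T}\ge\frac12.\tag{3}$$

### D.1 The error for fixed coins

Let $\phi(\lambda)=\min_x\{D(x)/\lambda+\frac12\|x\|^2\}$. This function is non-increasing, with values in $[0,1/2]$. Put $\beta(\lambda)=\phi(\lambda)-\phi(2\lambda)\ge0$.

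Since $e_\lambda=D+\frac\lambda2\|\cdot\|^2-\lambda\phi(\lambda)$, we have $2e_\lambda-e_{2\lambda}=D-2\lambda\beta(\lambda)$. For $0<\eta\le1$ we also have $e_{\eta\lambda}\le\eta e_\lambda+(1-\eta)D$. Consequently,
$$\max\{D,e_{\lambda'}\}\le2e_\lambda+2\lambda\beta(\lambda)\qquad(0<\lambda'\le\lambda).\tag{4}$$
Set $\beta_0=\beta(1)+1$ and $\beta_j=\beta(\lambda_j)$ for $j\ge1$. The intervals $[\lambda_j,2\lambda_j]$ are disjoint, so $\sum_j\beta_j\le3/2$. These numbers depend on the problem but not on the coins.

Condition on all coins. At level $j$, let $\varepsilon=\mathbb Ee_{\lambda_j}(w)/\lambda_j$. Initially $\varepsilon\le1$, by A4. Every call of Algorithm 1 that moves from level $j$ to level $j'$ has $\Sigma\ge16\Gamma^{2j'-j}$. This includes the call in the last stage, because $T+1-\sigma\ge\bar m$. By Lemma 2 and (4), the new value of $\varepsilon$ is at most $(\varepsilon+\beta(\lambda_j))/4$.

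If the stages have levels $j_0<\dots<j_r$, one more use of (4) gives
$$\mathbb E[D(\hat x)\mid\omega]\le2\lambda_{j^*}\Big(\beta_{j^*}+\sum_{v=0}^r4^{-v}\beta_{j_{r-v}}\Big).\tag{5}$$
It remains to show that the expected coefficient of each $\beta_j$ in (5) is $\mathcal O(\mathcal R)$, where $\mathcal R=\mathcal R(p)$.

### D.2 A deterministic comparison sequence

Define $U_1=1$ and
$$U_t=\min\big\{U_{t-1}+\sqrt{p_t},\ U_{t-1}(1-p_t)^{-4/3}\big\}.$$
Call $t$ *additive* if the first entry attains the minimum. Define $\bar m$ from $\sigma$ as in Algorithm 2. We claim that
$$\Pi_{t,T}\lesssim\mathcal R\,U_t(U_t+\sqrt{\bar m})\qquad(\sigma\le t\le T').\tag{6}$$

Let $\tau$ minimize $H_v-8U_v$ over $v\in[t]$. Then $H_\tau\le8U_\tau$. Moreover, on every interval $(\tau,u]$ with $u\le t$, the additive indices carry at most $1/8$ of $\sum\sqrt{p_v}$. If $\tau<t$, the index $\tau+1$ is thus not additive, so $p_v<1$ on $(\tau,t]$.

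The ratio $-\ln(1-p_v)/\sqrt{p_v}$ is non-increasing in $v$. By Abel summation, the additive indices also carry at most $1/8$ of $\sum_{\tau<v\le t}-\ln(1-p_v)$. Since $\frac43\cdot\frac78=\frac76$, we obtain
$$U_t\ge U_\tau\Pi_{\tau,t}^{-7/6}\ge\tfrac18H_\tau\Pi_{\tau,t}^{-7/6}.$$
The definition of $\mathcal R$ now gives
$$\Pi_{t,T}=\frac{\Pi_{\tau,T}}{\Pi_{\tau,t}}\le8\mathcal R\,U_t\big(8U_t+\sqrt T\,\Pi_{\tau,t}^{1/6}\big).$$
This proves (6) when $\sigma\le T/2$.

Otherwise $\sqrt T\le\sqrt{2\tau}+\sqrt{2(t-\tau)}$. By (3), $H_\tau\ge\tau/\sqrt{2\Delta}$, so $\sqrt\tau\le H_\tau+\sqrt\Delta$. Again by (3),
$$\sqrt{t-\tau}\,\Pi_{\tau,t}^{1/6}\le\sqrt{t-\tau}\,e^{-(t-\tau)/(12\Delta)}\le2\sqrt\Delta .$$
Hence (6) holds in this case too.

### D.3 One stage

Let $G(u)=u(u+\sqrt\Delta)$. For $k\ge1$ we have $kG(u)\le G(ku)\le k^2G(u)$, and always $G(u+v)\le2G(u)+2G(v)$. Give each stage the value
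$$\zeta=G(U_\sigma)/G(h),$$
and put $\kappa=256\Gamma^4$. The start $\sigma$ of a stage is a stopping time for the coins. In this subsection, expectations are conditional on the coins up to $\sigma$.

**From $\sigma$ to $\rho$.** Let $W=\sum_{\sigma<t\le\rho}\sqrt{p_t}$, and let $\nu_t$ be the length of the current piece after iteration $t-1$. Then
$$2\sqrt{p_t}\le\nu_t^{-1/2}+p_t\sqrt{\nu_t}.$$
Since $\Sigma(\sigma,t)<\theta$ for $\sigma\le t<\rho$,
$$\sum_{\sigma<t\le\rho}\nu_t^{-1/2}\le2\theta,\qquad\sum_{\sigma<t\le\rho}\omega_t\sqrt{\nu_t}\le\theta .$$

Both $\nu_t$ and the event $\{t\le\rho\}$ are determined before coin $t$. So, at any time, the conditional expectation of the remaining part of $W$ is at most $3\theta/2$. Expanding the square gives $\mathbb EW^2\le(1+3\theta)\mathbb EW\le6\theta^2$. As $U_\rho\le U_\sigma+W$,
$$\mathbb E\,G(U_\rho+\theta)\le\mathbb E(1+W/\theta)^2\,G(U_\sigma+\theta)\le10\,G(U_\sigma+\theta)\le20\,G(h)(\zeta+\kappa).\tag{7}$$

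**From $\rho$ to the next stage.** When $\sigma'$ exists, let $\Lambda=-\ln\Pi_{\rho,\sigma'-1}$ and $k=j'-j$. Given the coins up to $\rho$, the probability that $\sigma'$ exists and $\Lambda>v$ is at most $e^{-v}$.

The iterations in $(\rho,\sigma')$ lie in one piece. By the maximality of $j'$, the square root of their number is at most $\theta\Gamma^{2k}$. Put $\tilde U=U_{\sigma'-1}$. The definition of $U$, the Cauchy–Schwarz inequality and (3) give, respectively,
$$\tilde U\le e^{4\Lambda/3}U_\rho,\qquad\tilde U-U_\rho\le\theta\Gamma^{2k}\sqrt\Lambda,\qquad\tilde U-U_\rho\le\sqrt{2\Delta}\,\Lambda .$$

Bound $(\tilde U+\theta)/(U_\rho+\theta)$ by the geometric mean, with weights $2/3$ and $1/3$, of the estimates from the first two inequalities. Bound the second factor of $G$ by the third inequality. Since $U_{\sigma'}\le\tilde U+\theta$, this yields
$$G(U_{\sigma'})\le\Gamma^{2k/3}\,\Xi(\Lambda)\,G(U_\rho+\theta),\qquad\Xi(v)=e^{8v/9}(1+\sqrt v)^{1/3}(1+\sqrt2\,v).$$

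The function $\Xi$ is increasing, and $C_1=\int_0^\infty\Xi(v)e^{-v}dv$ is finite. Choose $\Gamma=(60C_1)^3$. Using (7) and $G(\Gamma^kh)\ge\Gamma^kG(h)$, the value $\zeta'$ of the next stage satisfies
$$\mathbb E\big[\zeta'\,\mathbf 1\{j'=j+k\}\big]\le20C_1\Gamma^{-k/3}(\zeta+\kappa)\le3^{-k}(\zeta+\kappa).\tag{8}$$

**The last stage.** Given the coins up to $\rho$, the stage is the last with probability $\Pi_{\rho,T'}\le2\Pi_{\rho,T}$. In that case $\lambda_{j^*}^{-1}\gtrsim h(h+\sqrt{\bar m})$. Since $U_\rho+\theta\ge h$ and $\bar m\ge\Delta/2$,
$$\frac{U_\rho(U_\rho+\sqrt{\bar m})}{h(h+\sqrt{\bar m})}\le\sqrt2\,\frac{G(U_\rho+\theta)}{G(h)}.$$
By (6) and (7),
$$\mathbb E\big[\lambda_{j^*}\mathbf 1\{\text{the stage is the last}\}\big]\lesssim\mathcal R\,(\zeta+\kappa).\tag{9}$$

### D.4 Summation

Consider the stage that comes $v$ stages after the one of level $j$. Let $z_{j,v}$ be the expectation of its value $\zeta$, counted as zero if there is no such stage.

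We have $z_{0,0}=1$, and (8) gives $z_{j,0}\le\sum_{k=1}^j3^{-k}(z_{j-k,0}+\kappa)$ for $j\ge1$. By induction, $z_{j,0}\le\kappa$. Summing (8) over $k$ gives $z_{j,v+1}\le(z_{j,v}+\kappa)/2$, so $z_{j,v}\le\kappa$ for all $j$ and $v$. Then (9) yields
$$\mathbb E\big[\lambda_{j^*}\mathbf 1\{r\ge v,\ j_{r-v}=j\}\big]\lesssim\mathcal R\qquad\text{for all }j,v.\tag{10}$$
Hence the sum in (5) gives each $\beta_j$ an expected coefficient $\mathcal O(\mathcal R)$.

For each of the two possible values of $\bar m$, at most three levels $j_r$ lead to a given $j^*$. So (10) with $v=0$ also gives $\mathbb E[\lambda_{j^*}\mathbf 1\{j^*=j\}]\lesssim\mathcal R$. Altogether,
$$\mathbb ED(\hat x)\lesssim\mathcal R\sum_j\beta_j\lesssim\mathcal R .\qquad∎$$
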